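\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Bell Trials in One Go:\\ What Simultaneous Settings Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual finite-sample analysis of a Bell experiment rests on a martingale, which is only there if the trials are done one at a time. Gill (2003) asked whether a Bernstein inequality survives when each wing receives all its $n$ settings in one go. We show that it does, for every two-party Bell inequality with finitely many settings and outcomes and independently chosen settings, and we find its best possible variance. This is given by an explicit single-trial formula, and is at most twice the sequential variance. For the CHSH inequality with uniform settings we bound the probability of winning a fraction $p$ of the trials, for every $n$ and with the exact exponential rate, when $3/4<p\le 0.988$. It follows that the statistical strength of the ideal Aspect experiment, optimised over all tests, drops from $0.0463$ to $0.0291$ bits per trial. The main tool is a coupling of settings rather than of outcomes. With $2200$ simultaneous trials, both error probabilities in a bet against local realism are below one in a million.

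\smallskip\noindent\textsl{AMS subject classifications:} 60E15, 60F10, 62F03, 81P40.
\end{abstract}

\section{Introduction}

Two computers, which may not talk to one another, are fed random settings and must return outcomes. Their programmer bets that the results will violate Bell's inequality. Gill (2003) showed how to accept such a bet safely: issue the settings one trial at a time, and collect each pair of outcomes before going on. The running score is then a supermartingale, and Bernstein's inequality does the rest.

He also noted how much more convenient it would be to send each computer a single file of settings. Bell's inequality still holds in expectation. But every outcome may now depend on every setting in its own wing, and the martingale is gone. Is there still a Bernstein inequality, or even a Chebyshev inequality? His paper goes on to propose the Kullback--Leibler distance from local realism as the measure of an experiment's strength. Putting the two together gives the question of this paper: exactly how much evidence is lost by doing the trials in one go?

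For the inequality of Clauser, Horne, Shimony and Holt (1969), CHSH for short, the answer involves nothing worse than a $2\times2$ matrix. Write $W_n$ for the number of trials won. We shall see that, whatever the programs, and for $0.067\le t\le 1$,
\begin{equation}\label{e:intro}
\E\, t^{\,n-W_n}\ \le\ \left(\frac12\left\|\begin{pmatrix}1&1\\1&t\end{pmatrix}\right\|\right)^{n}.
\end{equation}
The norm is the largest eigenvalue, and the base cannot be reduced. In the sequential design the base is the average of the four entries. For a general two-party inequality with independent settings we obtain the exact answer near the Bell bound, in the form of the best variance for Bernstein's inequality.

The problem has a history in two fields. Barrett et al.\ (2002) called it the simultaneous measurement loophole, and showed that two simultaneous CHSH trials can both be won with probability $10/16$ rather than $9/16$. To computer scientists it is parallel repetition. Building on Raz (1998), Rao (2011) bounded the probability of exceeding the Bell bound by $\delta n$ by $2\exp(-c\delta^3n)$. This controls fluctuations of size $n^{2/3}$ but not of size $\sqrt n$. Ara\'ujo, Hirsch and Quintino (2020) worked out that Rao's bound calls for some $68$ million CHSH trials to reach a $p$-value of $10^{-5}$.

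More is known about winning \emph{all} the trials. Following Raz (2011), Barak et al.\ (2008) used correlated sampling to do this with probability $((1+\sqrt5)/4)^{n+o(n)}$. Ambainis (2026) gives a matching upper bound, on which we comment in Section 8 and which we do not use. From it Jain and Kundu (2026) deduce a tail bound for winning fractions above $0.809$. Our lower bounds adapt the correlated sampling idea. Our upper bounds share with Dinur and Steurer (2014) the device of giving the computers nonnegative weights and removing one trial at a time. The new ingredient is the construction of the couplings which make that step tight.

Section 2 describes the experiment and states the results. Section 3 reduces a bound for $n$ trials to a coupling problem for one. Section 4 solves that problem to second order in general, and Section 5 solves it exactly for CHSH. Section 6 programs the computers so as to attain the bounds. Section 7 returns to statistical strength and to the bet, and Section 8 says what is left open.

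\section{The experiment in one go}

In each trial, computer $X$ gets a setting $a$ and computer $Y$ a setting $b$. They return outcomes $x$ and $y$. Settings and outcomes range over finite sets. The settings are independent, between wings and between trials, with strictly positive distributions $\mu$ and $\nu$. A trial earns a real score $V(a,b,x,y)$, and $S_n$ is the total over $n$ trials.

In a \emph{batch model}, the $n$ outcomes of $X$ are an arbitrary function of all $n$ settings of $X$ and of a shared random variable, and likewise for $Y$. The shared variable is independent of the settings. Let $p_n(s)$ be the supremum of $\Pr\{S_n\ge s\}$ over batch models.

A \emph{plan} for a single trial is a map $f$ from settings to outcomes for $X$, or such a map $g$ for $Y$. Write $V_{fg}(a,b)=V(a,b,f(a),g(b))$. After subtracting a constant from $V$, Bell's inequality reads
\[
\max_{f,g}\ \E V_{fg}=0 .
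\]
Let $\cO$ be the set of pairs $w=(f,g)$ attaining the maximum. For $w\in\cO$ put
\[
v_w=\E V_w^2,\qquad h_w(a)=\E(V_w\mid a),\qquad k_w(b)=\E(V_w\mid b).
\]
These are the variance and the two main effects of a two-way table. Norms and inner products of functions of the settings are those of $L^2(\mu\times\nu)$. For a probability distribution $\pi$ on $\cO$, let $\bar v$, $\bar h$, $\bar k$ denote averages over $\pi$, and put
\[
s_h^2=\sum_w\pi(w)\|h_w-\bar h\|^2,\qquad s_k^2=\sum_w\pi(w)\|k_w-\bar k\|^2 .
\]
The variance we are after is
\begin{equation}\label{e:sigma}
\sigma^2=\max_\pi\,(\bar v+2s_hs_k).
\end{equation}

\begin{theorem}\label{t:gen}
For every $\varepsilon>0$ there is a constant $c$, depending only on $V,\mu,\nu$ and $\varepsilon$, such that for all $n$ and all $s\ge0$,
\begin{equation}\label{e:bern}
p_n(s)\ \le\ \exp\left(-\frac{s^2}{2\bigl((\sigma^2+\varepsilon)n+cs\bigr)}\right).
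\end{equation}
If $\sigma>0$, $s_n/\sqrt n\to\infty$ and $s_n/n\to0$, then
\begin{equation}\label{e:mod}
\log p_n(s_n)\ \sim\ -\frac{s_n^2}{2\sigma^2n}.
\end{equation}
\end{theorem}

In the sequential design the corresponding variance is $\sigma_0^2=\max_{w\in\cO}v_w$. Indeed, given the past, each trial has moment generating function at most $\max_{f,g}\E e^{\theta V_{fg}}=1+\theta^2\sigma_0^2/2+O(\theta^3)$, and repeating one pair of plans attains this. Since $2s_hs_k\le s_h^2+s_k^2\le\bar v$, we have
\[
\sigma_0^2\le\sigma^2\le2\sigma_0^2 .
\]
So near the Bell bound the loss of the martingale at worst doubles the sample size. The factor $2$ occurs for $V=1\{x=b\}+1\{y=a\}-1$ with uniform binary settings.

In the CHSH experiment, settings are uniform on $\{0,1\}$, outcomes lie in $\{0,1\}$, and a trial is won if $x+y=ab$ modulo $2$. There are eight optimal pairs of plans, each losing in one of the four cells $(a,b)$. For $S_n=W_n-3n/4$ we have $v_w=3/16$ and $\|h_w\|^2=\|k_w\|^2=1/16$. The uniform $\pi$ is optimal, and $\sigma^2=5/16$. This exceeds $1/4$, so Hoeffding's (1963) bound $\exp(-2s^2/n)$ is \emph{false} in the batch design.

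For CHSH we can go far beyond the Gaussian range. For $1\le\kappa<(1+\sqrt5)/2$ put
\begin{equation}\label{e:param}
t=1+\frac1\kappa-\kappa,\qquad \rho=1+\frac1\kappa,\qquad
q=\frac{t}{\rho(1+\kappa^2)}=\frac{1+\kappa-\kappa^2}{(1+\kappa)(1+\kappa^2)} .
\end{equation}
Then $\rho$ is the largest eigenvalue of the matrix in (\ref{e:intro}), with eigenvector $(\kappa,1)$. As $\kappa$ increases, $q$ decreases from $1/4$ to $0$. So each $p\in[3/4,1)$ equals $1-q$ for exactly one $\kappa$, and we define
\[
I(p)=q\log t-\log(\rho/2).
\]
At $\kappa=1.57$ we have $t<0.067$ and $p>0.988$.

\begin{theorem}\label{t:chsh}
In the CHSH experiment, every batch model satisfies $\E\,t^{n-W_n}\le(\rho/2)^n$ for $1\le\kappa\le1.57$. Consequently, for $3/4<p\le0.988$ and all $n$,
\begin{equation}\label{e:tail}
\Pr\{W_n\ge pn\}\le e^{-nI(p)} .
\end{equation}
For each such $p$ there are batch models with $\Pr\{W_n\ge pn\}\ge e^{-nI(p)-O(\sqrt n)}$.
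\end{theorem}

One might hope to do better with a cleverer test than counting wins. Let $Q_p$ be the law of one trial in which the settings are uniform and, given the settings, each outcome is unbiased and the trial is won with probability $p$. The ideal Aspect experiment, with the angles giving the greatest violation, is the case $p=\cos^2(\pi/8)$.

\begin{theorem}\label{t:strength}
Let $3/4<p\le0.988$. Among all tests of the hypothesis of a batch model which have power at least a fixed number in $(0,1)$ against $Q_p^n$, the smallest size is $e^{-nI(p)+O(\sqrt n)}$. Moreover
\[
\frac1n\inf_P D(Q_p^n\,\|\,P)\longrightarrow I(p),
\]
where $D$ is Kullback--Leibler divergence and $P$ ranges over the laws of the data under batch models.
\end{theorem}

\section{A coupling of the settings}

Bell's argument couples the outcomes: it puts on one probability space an outcome for every setting. We shall put on one probability space a \emph{setting for every plan}.

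Fix $\theta\ge0$ and exponents $r,r'>1$ with $1/r+1/r'=1$. A \emph{coupling with constant $\Lambda$} is a finite probability space carrying a random setting $A_f$ and a random weight $c_f\ge0$ for each plan $f$, and likewise $B_g$ and $d_g\ge0$ for each plan $g$. We require, for all $f,g,a,b$,
\begin{gather}
\E(c_f^r;A_f=a)\le\mu(a),\qquad \E(d_g^{r'};B_g=b)\le\nu(b),\label{e:c1}\\
\Lambda\,\E(c_fd_g;A_f=a,B_g=b)\ge\mu(a)\nu(b)\,e^{\theta V_{fg}(a,b)}.\label{e:c2}
\end{gather}
Here $\E(Z;C)$ means $\E(Z1_C)$.

\begin{lemma}\label{l:peel}
Suppose a coupling with constant $\Lambda$ exists. Then for every batch model, and all nonnegative functions $F$ of the $n$ settings of $X$ and $G$ of the $n$ settings of $Y$,
\[
\E\bigl(FGe^{\theta S_n}\bigr)\le\Lambda^n(\E F^r)^{1/r}(\E G^{r'})^{1/r'}.
\]
\end{lemma}

\begin{proof}
By conditioning on the shared variable we may take the model to be deterministic. We use induction, the case $n=0$ being trivial. Write the two strings of settings as $(a,\mathbf a)$ and $(b,\mathbf b)$, with $a,b$ belonging to the first trial. For fixed $\mathbf a$, the first outcome of $X$ is a function of $a$. That is a plan, which we call $f(\mathbf a)$. Define $g(\mathbf b)$ similarly.

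Each point $\omega$ of the coupling space gives a batch model for the other $n-1$ trials. On receiving $\mathbf a$, computer $X$ invents the first setting $A_{f(\mathbf a)}(\omega)$, runs its original program, and discards the first outcome. Computer $Y$ does the same with $B_{g(\mathbf b)}(\omega)$. Call the resulting total score $S^\omega_{n-1}$, and put
\[
F_\omega(\mathbf a)=c_{f(\mathbf a)}(\omega)\,F\bigl(A_{f(\mathbf a)}(\omega),\mathbf a\bigr),\qquad
G_\omega(\mathbf b)=d_{g(\mathbf b)}(\omega)\,G\bigl(B_{g(\mathbf b)}(\omega),\mathbf b\bigr).
\]
Take (\ref{e:c2}) for the plans $f(\mathbf a),g(\mathbf b)$. Multiply it by $FG$ and by the exponential of $\theta$ times the score of the last $n-1$ trials, all evaluated at $(a,\mathbf a),(b,\mathbf b)$. Summing over $a,b$ gives
\[
\E\bigl(FGe^{\theta S_n}\mid\mathbf a,\mathbf b\bigr)\le
\Lambda\,\E_\omega\Bigl(F_\omega(\mathbf a)G_\omega(\mathbf b)e^{\theta S_{n-1}^\omega(\mathbf a,\mathbf b)}\Bigr).
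\]
Now average over $\mathbf a,\mathbf b$, apply the induction hypothesis for each $\omega$, and use H\"older's inequality in $\omega$. We find
\[
\E\bigl(FGe^{\theta S_n}\bigr)\le\Lambda^n\bigl(\E_\omega\E F_\omega^r\bigr)^{1/r}\bigl(\E_\omega\E G_\omega^{r'}\bigr)^{1/r'}.
\]
By (\ref{e:c1}), $\E_\omega F_\omega(\mathbf a)^r\le\sum_a\mu(a)F(a,\mathbf a)^r$, and similarly for $G$.
\end{proof}

\section{Why Bernstein still applies}

We construct a coupling for small $\theta$. It exists because a computer in an optimal pair is making a best reply, so that the main effect of its own setting is determined by the \emph{other} computer's plan. The other computer can therefore supply that effect through its weight.

\begin{lemma}\label{l:small}
Let $\gamma>0$, $r=1+\gamma$, $r'=1+1/\gamma$, and
\[
\tau>\max_{w\in\cO}\bigl(v_w+\|h_w\|^2/\gamma+\gamma\|k_w\|^2\bigr).
\]
For all sufficiently small $\theta>0$ there is a coupling with constant $e^{\tau\theta^2/2}$.
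\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$ and $\tau_0<\tau$ so that
\begin{equation}\label{e:tau0}
v_w+\frac{\|h_w\|^2/\gamma+\gamma\|k_w\|^2}{1-\eta}<\tau_0\qquad\text{for all }w\in\cO .
\end{equation}
These stay fixed as $\theta\to0$. Call a function of $(a,b)$ an \emph{interaction} if its conditional expectations given $a$ and given $b$ both vanish.

\smallskip\emph{Best replies.} For any plan $g$ put
\[
H_g(a)=\max_x\sum_b\nu(b)V(a,b,x,g(b)),\qquad h_g=H_g-\E H_g .
\]
Bell's inequality gives $\E H_g\le0$, so $h_g\ge H_g\ge\E(V_{fg}\mid a)$ for every $f$. If $w=(f,g)$ is optimal then both ends have mean zero, and so $h_w=h_g$. In the same way we define $k_f(b)$, with mean zero, with $k_f\ge\E(V_{fg}\mid b)$, and with $k_w=k_f$ for optimal pairs.

Put $\delta_{fg}=-\E V_{fg}\ge0$. Let $Z_{fg}=1$ if $\delta_{fg}=0$, and otherwise let
\[
Z_{fg}=\bigl(h_g-\E(V_{fg}\mid a)\bigr)\bigl(k_f-\E(V_{fg}\mid b)\bigr)/\delta_{fg}^2 .
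\]
In both cases $Z_{fg}$ is nonnegative with mean one, and $V_{fg}+\delta_{fg}Z_{fg}$ has conditional expectations $h_g$ given $a$ and $k_f$ given $b$. Hence
\begin{equation}\label{e:anova}
V_{fg}+\delta_{fg}Z_{fg}=h_g+k_f+\text{an interaction}.
\end{equation}

\emph{A target.} Define
\[
m_f=\exp\frac{\gamma\theta^2\|k_f\|^2}{2(1-\eta)},\qquad
m'_g=\exp\frac{\theta^2\|h_g\|^2}{2\gamma(1-\eta)},\qquad
K_{fg}=m_fm'_g\,e^{\theta V_{fg}-\tau_0\theta^2/2}.
\]
We have $1-\E K_{fg}=\theta\delta_{fg}+O(\theta^2)$. For small $\theta$ this is positive: for non-optimal pairs because $\delta_{fg}>0$, and for optimal pairs by (\ref{e:tau0}). So
\[
T_{fg}=K_{fg}+(1-\E K_{fg})Z_{fg}
\]
has mean one and is at least $K_{fg}$. Also $T_{fg}=1+\theta(V_{fg}+\delta_{fg}Z_{fg})+O(\theta^2)$. Decompose $T_{fg}$ into its mean, main effects and interaction. By (\ref{e:anova}) we can write the result as
\begin{equation}\label{e:T}
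T_{fg}=1+\theta(h_g+k_f)+\frac{\theta^2h_gk_f}{1-\eta}
+\eta\bigl(e_{fg}(a,b)+u_{fg}(a)+u'_{fg}(b)\bigr),
\end{equation}
where $e_{fg}$ is an interaction of size $O(\theta)$, while $u_{fg}$ and $u'_{fg}$ have mean zero and size $O(\theta^2)$.

\smallskip\emph{The coupling.} With probability $1-\eta$, draw one pair $(A,B)$ from $\mu\times\nu$ and set, for all $f$ and $g$,
\[
A_f=A,\qquad B_g=B,\qquad c_f=1+\frac{\theta k_f(B)}{1-\eta},\qquad d_g=1+\frac{\theta h_g(A)}{1-\eta}.
\]
With probability $\eta$, draw all the $A_f$ and $B_g$ jointly, with density $1+\sum_{f,g}e_{fg}(A_f,B_g)$ relative to independent draws from $\mu$ and $\nu$, and set
\[
c_f=1+\sum_gu'_{fg}(B_g),\qquad d_g=1+\sum_fu_{fg}(A_f).
\]
The density and the weights are positive for small $\theta$.

In the second case, each $A_f$ has law $\mu$, each $B_g$ has law $\nu$, and $(A_f,B_g)$ has density $1+e_{fg}$. When integrating a term $u$ or $u'$ we may replace the joint density by $1$, at a cost of $O(\theta^3)$. Once this is done, the terms involving a setting other than those being held fixed integrate to zero. The second case therefore contributes $\eta(1+e_{fg}+u_{fg}+u'_{fg})+O(\theta^3)$ to the left side of
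\[
\frac{\E(c_fd_g;A_f=a,B_g=b)}{\mu(a)\nu(b)}=T_{fg}(a,b)+O(\theta^3),
\]
and the first case contributes the other terms of (\ref{e:T}). In the same way, using $r(r-1)=r\gamma$ and $r'(r'-1)=r'/\gamma$,
\[
\E(c_f^r\mid A_f=a)=m_f^{\,r}+O(\theta^3),\qquad
\E(d_g^{r'}\mid B_g=b)=(m_g')^{r'}+O(\theta^3).
\]
Divide $c_f$ by $m_f$ and $d_g$ by $m'_g$, and both by a further factor $1+O(\theta^3)$, so that (\ref{e:c1}) holds. Since $T_{fg}\ge K_{fg}$, condition (\ref{e:c2}) holds with constant $\exp(\tau_0\theta^2/2+O(\theta^3))$. This is at most $e^{\tau\theta^2/2}$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of (\ref{e:bern})]
For $\gamma>0$ and mean zero functions $h^0(a)$, $k^0(b)$, put
\[
\Phi_w=v_w+\|h_w-h^0\|^2/\gamma+\gamma\|k_w-k^0\|^2 .
\]
For fixed $\pi$, the infimum of $\sum_w\pi(w)\Phi_w$ is $\bar v+2s_hs_k$: take $h^0=\bar h$ and $k^0=\bar k$, and then optimise $\gamma$. Each $\Phi_w$ is jointly convex in $(\gamma,h^0,\gamma k^0)$, since $\|z\|^2/\gamma$ is convex in $(z,\gamma)$. The average is linear in $\pi$, which ranges over a compact simplex. The minimax theorem (Sion, 1958) thus gives $\inf\max_w\Phi_w=\sigma^2$. Fix $\gamma,h^0,k^0$ with $\max_w\Phi_w<\sigma^2+\varepsilon$.

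Let $r,r'$ be as in Lemma \ref{l:small}, and put $\phi=h^0/r$ and $\psi=k^0/r'$. The score $V'=V-\phi(a)-\psi(b)$ has the same Bell bound and the same optimal pairs as $V$. Its main effects are $h'_w=h_w-\phi$ and $k'_w=k_w-\psi$, and its variances are
\[
v'_w=v_w-2\langle h_w,\phi\rangle+\|\phi\|^2-2\langle k_w,\psi\rangle+\|\psi\|^2 .
\]
Expanding the squares shows that
\begin{equation}\label{e:sq}
v'_w+\|h'_w\|^2/\gamma+\gamma\|k'_w\|^2+r\|\phi\|^2+r'\|\psi\|^2=\Phi_w .
\end{equation}
Apply Lemmas \ref{l:peel} and \ref{l:small} to $V'$, with $F=\exp(\theta\sum_i\phi(a_i))$ and $G=\exp(\theta\sum_i\psi(b_i))$. Then $FGe^{\theta S'_n}=e^{\theta S_n}$. Also $(\E F^r)^{1/r}=\exp(n(r\|\phi\|^2\theta^2/2+O(\theta^3)))$, and similarly for $G$. By (\ref{e:sq}) there is a $\theta_0>0$, independent of $n$ and of the model, such that
\[
\E e^{\theta S_n}\le\exp\bigl(n(\sigma^2+\varepsilon)\theta^2/2\bigr)\qquad\text{for }0\le\theta\le\theta_0 .
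\]
Markov's inequality with $\theta=s/((\sigma^2+\varepsilon)n+s/\theta_0)$ gives (\ref{e:bern}), with $c=1/\theta_0$.
\end{proof}

\section{Walks round an octagon}

For CHSH we want a coupling with $r=r'=2$ and $\Lambda=\rho/2$, for the score which makes $e^{\theta V}$ equal to $1$ for a win and $t$ for a loss. Throughout this section $1\le\kappa\le1.57$.

Place the eight (setting, outcome) pairs at the positions $0,\dots,7$ of an octagon, in the order
\[
X(0,0),\ Y(0,0),\ X(1,0),\ Y(1,1),\ X(0,1),\ Y(0,1),\ X(1,1),\ Y(1,0).
\]
A trial is won exactly when the two positions are neighbours. A plan consists of two positions $j-1$ and $j+1$, and we call it plan $j$. It belongs to $X$ if $j$ is odd and to $Y$ if $j$ is even. Choosing a setting for plan $j$ amounts to choosing a sign $L_j$, which selects the position $j+L_j$.

Two plans of different computers can be written, modulo $8$, as $j,j+1$ or as $j,j+3$. In the first case the trial is lost only for the signs $(-,+)$. In the second it is won only for $(+,-)$.

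Think of the eight signs as the steps of a closed walk, and let $m_j$ be the height of the lower end of step $j$. We need just two walks:
\[
\begin{array}{lll}
\text{first:}&L=(+,+,+,+,-,-,-,-),&m=(0,1,2,3,3,2,1,0),\\
\text{second:}&L=(+,+,-,+,-,-,+,-),&m=(0,1,1,1,1,0,0,0).
\end{array}
\]
Choose between them with probabilities proportional to
\[
\alpha=2\kappa^2-\kappa+1,\qquad \beta=\kappa+\kappa^3+\kappa^5-\kappa^6 ,
\]
and rotate the chosen walk by a uniform number of places. Plan $j$ gets the setting $L_j$ and the weight $C\kappa^{m_j}$, for a constant $C$ to be fixed. Note that $\beta>0$, because $\beta/\kappa^6$ is decreasing and is still positive at $1.57$. Note too that
\[
\alpha-\beta=(\kappa-1)^2(\kappa^4+\kappa^3+\kappa^2+1)\ge0 .
\]

The table gives, for each walk, the sum of $\kappa^{m_j+m_l}$ over those $j$ for which $(L_j,L_l)$ has the signs shown.
\[
\begin{array}{ll|cc}
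&\text{signs}&\text{first walk}&\text{second walk}\\ \hline
l=j&(+,+)\text{ or }(-,-)\text{, each}&1+\kappa^2+\kappa^4+\kappa^6&2+2\kappa^2\\ \hline
l=j+1&(+,+)\text{ or }(-,-)\text{, each}&\kappa+\kappa^3+\kappa^5&\kappa\\
&(+,-)&\kappa^6&1+2\kappa^2\\
&(-,+)&1&2+\kappa^2\\ \hline
l=j+3&(+,+)\text{ or }(-,-)\text{, each}&\kappa^3&3\kappa\\
&(+,-)&3\kappa^4&\kappa^2\\
&(-,+)&3\kappa^2&1
\end{array}
\]
Let $R_1,\dots,R_7$ be the rows, combined with coefficients $\alpha$ and $\beta$. Because of the random rotation, the expectations in (\ref{e:c1}) and (\ref{e:c2}) are these numbers times $C^2/(8(\alpha+\beta))$. Choose $C$ to make that factor $1/(2R_1)$, so that (\ref{e:c1}) holds with equality. Then (\ref{e:c2}), with $\Lambda=\rho/2$, asks that each winning row be at least $R_1/\rho$ and each losing row at least $tR_1/\rho$.

Our choice of $\alpha$ and $\beta$ makes $R_2=R_3$. In each column of the table separately one reads off
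\[
R_1=R_3+R_2/\kappa=R_4+\kappa R_2 .
\]
Hence $R_2=R_3=R_1/\rho$ and $R_4=tR_1/\rho$. So for neighbouring plans (\ref{e:c2}) holds with equality. For the others we need the following three differences to be nonnegative:
\begin{align*}
R_5-R_4&=\alpha(\kappa^3-1)+\beta(\kappa-1)(2-\kappa),\\
R_7-R_4&=\alpha(3\kappa^2-1)-\beta(\kappa^2+1),\\
R_6-R_3&=\alpha\kappa^4(3-\kappa^2)-\beta(\kappa^2+1).
\end{align*}
The first clearly is, and the second is because $\alpha\ge\beta$. For $\kappa\le1.5$ the third follows from $\alpha\ge\beta$ and
\[
\kappa^4(3-\kappa^2)-(\kappa^2+1)=(\kappa^2-1)(1+2\kappa^2-\kappa^4)\ge0 .
\]
For $1.5\le\kappa\le1.57$ we have $\alpha\ge4$, $\kappa^4\ge5$, $3-\kappa^2\ge1/2$, $\kappa^2+1\le3.5$ and $\beta=\kappa+\kappa^3-\kappa^5(\kappa-1)\le2$. The third difference is then at least $10-7$.

The coupling is complete. Lemma \ref{l:peel} with $F=G=1$ gives $\E\,t^{n-W_n}\le(\rho/2)^n$. Markov's inequality then gives $\Pr\{n-W_n\le qn\}\le t^{-qn}(\rho/2)^n$, which is (\ref{e:tail}).

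\section{How the computers should play}

With one fixed list of plans, the computers can only hope that the settings will happen to suit it. They do better by preparing many lists. If the settings suit one of these unusually well, each computer may be able to recognise which one from its own settings alone. This is the correlated sampling of Raz (2011) and Barak et al.\ (2008). We analyse it by Shannon's (1957) threshold decoding.

Let $Q$ be a joint law for a pair of plans $w$ and settings $a,b$, with all $Q(a,b\mid w)>0$. Write $\pi$ for the law of $w$. Applying the plans to the settings produces outcomes, so $Q^n$ also defines a law for the data of $n$ trials. Consider
\[
\ell=\log\frac{Q(a,b\mid w)}{\mu(a)\nu(b)},\qquad
i_X=\log\frac{Q(a\mid w)}{Q(a)},\qquad i_Y=\log\frac{Q(b\mid w)}{Q(b)} .
\]
Let $D,I_X,I_Y$ be their means under $Q$, let $\zeta^2$ be the largest of their variances, and put $J=D-\min(I_X,I_Y)$.

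\begin{lemma}\label{l:code}
For every $n$ and $z>0$ there is a batch model under which every event $\mathcal C$ concerning the data satisfies
\[
\Pr(\mathcal C)\ge e^{-nJ-2z\zeta\sqrt n-z}\bigl(Q^n(\mathcal C)-3z^{-2}-2e^{-z}\bigr).
\]
\end{lemma}

\begin{proof}
Put $y_0=n\min(I_X,I_Y)-z\zeta\sqrt n$ and $M=\lceil e^{y_0-z}\rceil$. The shared variable consists of $M$ independent lists, each of $n$ independent draws from $\pi$. Computer $X$ plays the first list for which the sum of $i_X$ over the trials is at least $y_0$. If there is none, it plays list $1$. Computer $Y$ does the same using $i_Y$.

Let $Q_j$ be the law under which the lists are drawn as before, but the settings of each trial are drawn from $Q(\cdot\mid w)$, with $w$ taken from list $j$. Let $G_j$ be the event that both computers play list $j$, and that the sum of $\ell$ along list $j$ is at most $nD+z\zeta\sqrt n$.

Under $Q_j$, Chebyshev's inequality shows that list $j$ meets all three thresholds except with probability $3z^{-2}$. Any other list is independent of the settings, so for that list the exponential of the sum of $i_X$ has mean one. By Markov's inequality, the probability that some other list meets the threshold of $X$ is at most $(M-1)e^{-y_0}\le e^{-z}$. The same goes for $Y$. On $G_j$ the data are those produced by list $j$, and these have law $Q^n$. So
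\[
Q_j(\mathcal C\cap G_j)\ge Q^n(\mathcal C)-3z^{-2}-2e^{-z}.
\]
On $G_j$ we also have $d\Pr/dQ_j\ge e^{-nD-z\zeta\sqrt n}$. The $M$ events $G_j$ are disjoint, and adding their contributions gives the result.
\end{proof}

\begin{proof}[Proof of (\ref{e:mod})]
The upper bound follows from (\ref{e:bern}). For the lower bound take $\pi$ attaining (\ref{e:sigma}), and suppose first that $s_hs_k>0$. With $\gamma=s_h/s_k$ and $\theta$ small, put
\[
U_w=V_w+(h_w-\bar h)/\gamma+\gamma(k_w-\bar k),\qquad
Q(a,b\mid w)=\mu(a)\nu(b)\bigl(1+\theta U_w(a,b)\bigr).
\]
The mean score per trial under $Q$ is $\theta(\bar v+s_h^2/\gamma+\gamma s_k^2)=\theta\sigma^2$. Up to $O(\theta^3)$,
\begin{gather*}
D=\frac{\theta^2}2\sum_w\pi(w)\|U_w\|^2=\frac{\theta^2}2\bigl(\sigma^2+(s_h+s_k)^2\bigr),\\
I_X=\frac{\theta^2}2(1+1/\gamma)^2s_h^2=\frac{\theta^2}2(s_h+s_k)^2,\qquad
I_Y=\frac{\theta^2}2(1+\gamma)^2s_k^2=\frac{\theta^2}2(s_h+s_k)^2 .
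\end{gather*}
So $J\le\theta^2\sigma^2/2+O(\theta^3)$. If $s_hs_k=0$ we take $U_w=V_w$. The mean score is again $\theta\sigma^2$, and the same bound on $J$ follows from $J\le D$. In both cases $\zeta=O(\theta)$.

Let $\theta=(1+\varepsilon)s_n/(n\sigma^2)$. Since $s_n/\sqrt n\to\infty$, Chebyshev's inequality gives $Q^n\{S_n\ge s_n\}\to1$. Lemma \ref{l:code} with $z=4$ now yields
\[
\log p_n(s_n)\ge-\bigl((1+\varepsilon)^2+o(1)\bigr)\frac{s_n^2}{2\sigma^2n},
\]
and $\varepsilon>0$ is arbitrary.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t:chsh}]
Let $w$ be uniform on the eight optimal pairs. Given $w$, give its losing cell weight $t$, the two cells in the same row or column weight $\kappa$, and the opposite cell weight $\kappa^2$. The total weight is $t+2\kappa+\kappa^2=\rho(1+\kappa^2)$, so the losing cell has probability $q$.

Each cell is the losing cell of two optimal pairs, and these differ by reversing all outcomes. By symmetry, the data of one trial therefore have exactly the law $Q_p$. Given $w$, each setting takes its value in the losing cell with probability $1/(1+\kappa^2)$. Hence $I_X=I_Y$. Checking the cells shows that $\ell-(i_X+i_Y)/2$ equals $\log(2t/\rho)$ for a loss and $\log(2/\rho)$ for a win. Thus $J=I(p)$, and Lemma \ref{l:code} reads
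\begin{equation}\label{e:dom}
\Pr(\mathcal C)\ge e^{-nI(p)-2z\zeta\sqrt n-z}\bigl(Q_p^n(\mathcal C)-3z^{-2}-2e^{-z}\bigr).
\end{equation}
Take $z=4$ and $\mathcal C=\{W_n\ge pn\}$. By the central limit theorem $Q_p^n(\mathcal C)\to1/2$, while $3/16+2e^{-4}<1/4$.
\end{proof}

\section{Statistical strength, and the bet}

\begin{proof}[Proof of Theorem \ref{t:strength}]
For large enough $c$, the critical region $\{W_n\ge pn-c\sqrt n\}$ has the required power. By Theorem \ref{t:chsh} its size is at most $t^{-c\sqrt n}e^{-nI(p)}$. Conversely, (\ref{e:dom}) with a large fixed $z$ shows that every critical region with the required power has size at least $e^{-nI(p)-O(\sqrt n)}$.

For the divergence, Jensen's inequality gives, for every batch model $P$,
\[
D(Q_p^n\|P)\ge\E_{Q_p^n}\log t^{n-W_n}-\log\E_P\,t^{n-W_n}\ge nI(p).
\]
In the other direction, let $P$ satisfy (\ref{e:dom}) with $z=n^{1/4}$, and write the exponential factor there as $e^{-L}$. Thus $L=nI(p)+o(n)$. Let $\mathcal C$ be the set of data points at which $Q_p^n>ne^LP$. Then $P(\mathcal C)\le e^{-L}/n$, so (\ref{e:dom}) forces $Q_p^n(\mathcal C)\to0$.

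Let $P'$ be the equal mixture of $P$ with the model whose outcomes are all fair coin tosses. This is again a batch model. The ratio $Q_p^n/P'$ is at most $2ne^L$ off $\mathcal C$, and at most $2\cdot4^n$ everywhere. Hence $D(Q_p^n\|P')\le nI(p)+o(n)$.
\end{proof}

For the ideal Aspect experiment, $p=\cos^2(\pi/8)$ gives $\kappa\approx1.1896$ and $t\approx0.6510$. Then $I(p)\approx0.02019$, which is $0.0291$ bits. Van Dam, Gill and Gr\"unwald (2005) found $0.0463$ bits for the strength of a single trial. So statistical strength is not additive over simultaneous trials: $63\%$ of it survives.

The count used by Gill (2003) was not $W_n$ but $N_{12}-N_{11}-N_{21}-N_{22}$, where $N_{ij}$ is the number of trials with settings $(i,j)$ and equal outcomes. For this score, an optimal $V_w$ is the indicator of the cell $(1,2)$ minus the indicator of some cell, possibly the same one. Thus $v_w\le1/2$. Also $h_w$ takes only two values, at distance $1/2$ from each other, so $s_h\le1/4$, and likewise $s_k\le1/4$. An equal mixture of the cells $(1,1)$ and $(2,2)$ attains all three bounds, and so $\sigma^2=5/8$. He worked with the variance bound $3/4$. By Theorem \ref{t:gen}, his Gaussian tail at the root $n$ scale therefore remains valid with all the settings sent at once.

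A bet can now be settled by one exchange of files with each computer. Send each of them $2200$ independent fair bits, keep them apart until they have replied, and let the programmer win if at least $1785$ trials are won. Taking $t=0.8$, so that $\rho/2<0.9525$, the chance that any programs achieve this is at most
\[
0.8^{-415}\times0.9525^{2200}<e^{-14.4}<10^{-6}.
\]
By Chernoff's bound for the binomial distribution, the chance that an ideal quantum apparatus fails is also below $e^{-14.4}$.

\section{What about winning every trial?}

Theorems \ref{t:chsh} and \ref{t:strength} cover every winning fraction above $3/4$ which quantum mechanics allows, and a good deal more, but they stop at $0.988$. The strategies of Section 6 work for all $p<1$, and as $p\to1$ their rate $e^{-I(p)}$ tends to the number $(1+\sqrt5)/4\approx0.809$ of Barak et al.\ (2008). The coupling of Section 5 does not go that far. Every closed walk has a valley, a pair of steps $(-,+)$, and weight placed on a valley is spent on a lost trial. When $t$ is very small this weight is wasted. For the probability of winning all $n$ trials our argument gives only $0.819^n$, by taking $\kappa=1.57$.

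Ambainis (2026) obtains the bound $((1+\sqrt5)/4)^n$ at this endpoint from a product theorem which he quotes from Dinur and Steurer (2014). The form of their theorem known to us concerns the symmetrised, or collision, value of a game, and we have not been able to derive from it the unsymmetrised form which he uses. Whether $I(p)$ is the true rate for $0.988<p<1$ is in any case not settled here.

We have also not treated three or more wings, or settings which are correlated between the wings, and the constant $c$ in Theorem \ref{t:gen} has not been made explicit. For two wings and independent settings, however, the role of time in the argument is now clear. A Gaussian tail needs only the randomisation and the separation in space. Separating the trials in time as well improves the variance, by a factor which (\ref{e:sigma}) determines and which is never more than two.

\section*{References}
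\begingroup\parindent=0pt\parskip=4pt

Ambainis, A. (2026). Optimal bounds on the classical value of the repeated CHSH game. arXiv:2608.16439.

Ara\'ujo, M., Hirsch, F. and Quintino, M.T. (2020). Bell nonlocality with a single shot. \textit{Quantum} \textbf{4}, 353.

Barak, B., Hardt, M., Haviv, I., Rao, A., Regev, O. and Steurer, D. (2008). Rounding parallel repetitions of unique games. \textit{Proc.\ 49th FOCS}, 374--383.

Barrett, J., Collins, D., Hardy, L., Kent, A. and Popescu, S. (2002). Quantum nonlocality, Bell inequalities and the memory loophole. \textit{Phys.\ Rev.\ A} \textbf{66}, 042111.

Clauser, J.F., Horne, M.A., Shimony, A. and Holt, R.A. (1969). Proposed experiment to test local hidden-variable theories. \textit{Phys.\ Rev.\ Letters} \textbf{23}, 880--884.

van Dam, W., Gill, R.D. and Gr\"unwald, P.D. (2005). The statistical strength of nonlocality proofs. \textit{IEEE Trans.\ Inform.\ Theory} \textbf{51}, 2812--2835.

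Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. \textit{Proc.\ 46th STOC}, 624--633.

Gill, R.D. (2003). Accardi contra Bell (cum mundi): the impossible coupling. In \textit{Mathematical Statistics and Applications: Festschrift for Constance van Eeden}, IMS Lecture Notes--Monograph Series \textbf{42}, 133--154.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer.\ Statist.\ Assoc.} \textbf{58}, 13--30.

Jain, R. and Kundu, S. (2026). Quantum information advantage based on Bell inequalities. arXiv:2603.07930.

Rao, A. (2011). Parallel repetition in projection games and a concentration bound. \textit{SIAM J. Comput.} \textbf{40}, 1871--1891.

Raz, R. (1998). A parallel repetition theorem. \textit{SIAM J. Comput.} \textbf{27}, 763--803.

Raz, R. (2011). A counterexample to strong parallel repetition. \textit{SIAM J. Comput.} \textbf{40}, 771--777.

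Shannon, C.E. (1957). Certain results in coding theory for noisy channels. \textit{Information and Control} \textbf{1}, 6--25.

Sion, M. (1958). On general minimax theorems. \textit{Pacific J. Math.} \textbf{8}, 171--176.

\endgroup
\end{document}
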